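\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\T}{{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}_{\mathbf L}}
\newcommand{\cE}{\mathcal{E}_{\mathbf L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{corol}[defn]{Corollary}
\theoremstyle{remark}
\newtheorem{exmp}[defn]{Example}

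\title{On the parity of block sizes and the existence of a best block-term approximation of a large real pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best low-rank and block-term approximations of real tensors are known not to exist on certain sets of positive volume. We ask how large these sets are for $n\times n$ pencils, that is, for $n\times n\times 2$ tensors. The approximants are sums of blocks of multilinear rank at most $(L_k,L_k,2)$, with $\sum_k L_k\le n$. If at most one $L_k$ is odd, almost every pencil has a best approximation. Our main result is that, if at least $\alpha n$ of the $L_k$ are odd for a fixed $\alpha>0$, then for large $n$ the pencils having a best approximation fill at most a fraction $e^{-cn^2}$ of any spectral-norm ball with fixed radius and bounded center. This covers rank-$r$ approximation for all $\alpha n\le r\le n$. Under the same assumption, any pencil of bounded spectral norm, perturbed by Gaussian noise of variance $\sigma^2/n$ per entry, has no best approximation with probability tending to one, however small the fixed $\sigma>0$ is. The proof rests on a large deviation bound for the number of real eigenvalues of a bounded random matrix, which assumes only that its log-density is $O(n^2)$-Lipschitz in the spectral norm.
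\end{abstract}

\section{Introduction}
\label{sec:intro}

A real $n\times n$ pencil $Y=Y_1+\lambda Y_2$ can be viewed as an $n\times n\times 2$ tensor, and its Kronecker canonical form \cite{Gantmacher} describes how this tensor splits into smaller ones. A generic pencil has a $1\times1$ block for each real eigenvalue and a $2\times 2$ block for each pair of conjugate eigenvalues. In applications one prescribes the sizes of the blocks and fits the resulting model to data. Denote by $\cP_{a,b}$ the space of real $a\times b$ pencils. Given positive integers $\mathbf L=(L_1,\dots,L_R)$ with $r\triangleq L_1+\dots+L_R\le n$, let
\begin{equation}
\label{Bset}
 \cB\triangleq\Big\{\sum_{k=1}^R A_k\,C^{(k)}B_k^\T \;\Big|\; A_k,B_k\in\R^{n\times L_k},\ C^{(k)}\in\cP_{L_k,L_k}\Big\}.
\end{equation}
These are the tensors having a block-term decomposition (BTD), in the sense of De Lathauwer \cite{DeLathauwer}, with terms of multilinear rank at most $(L_k,L_k,2)$. For $\mathbf L=(1,\dots,1)$ they are the tensors of real rank at most $r$. The set $\cB$ need not be closed, so the infimum in the least squares problem
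\begin{equation}
\label{best-app}
 \inf_{X\in\cB}\|Y-X\|_F
\end{equation}
may not be attained. In that case, some terms diverge along every minimizing sequence. We write $\cE$ for the set of pencils $Y$ for which \eqref{best-app} is attained.

Over $\mathbb{C}$, Qi, Micha{\l}ek and Lim \cite{QML} have shown that best approximations exist almost everywhere. Over $\R$, non-existence on sets of positive volume was found by Stegeman \cite{Stegeman2006} and by De Silva and Lim \cite{deSilva} for the tensor rank. Goulart and Comon \cite{GC} gave the first such result for a BTD: a $2k\times 2k$ pencil with no real eigenvalue has no best approximation by two blocks of multilinear rank $(2k-1,2k-1,1)$. Positive volume, however, does not tell whether non-existence is a rare accident or the usual state of affairs.

For rank-$r$ approximation of pencils with $r<n$, Stegeman \cite{Stegeman2008,Stegeman2013} has studied when existence and non-existence each have positive volume, and reports that divergence is very frequent in simulations with random data. A quantitative answer is available for $r=n$, where the question is whether $Y$ itself has only real eigenvalues. For Gaussian $Y$, Bergqvist and Forrester \cite{BF} have shown that this has probability $(e/4)^{n^2/4+o(n^2)}$. For $r<n$ the relevant eigenvalues are those of the solution of a non-convex optimization problem, whose distribution is not known.

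In this paper we show that the answer is governed by the number $\nu$ of \emph{odd} sizes among $L_1,\dots,L_R$. Let $\|Y\|\triangleq\max\{\|Y_1\|,\|Y_2\|\}$, where matrices carry the spectral norm. Fix $\alpha,\sigma>0$, and let $Y_0$ be any pencil with $\|Y_0\|\le1$.
\begin{enumerate}
\item If $\nu\le1$, almost every pencil belongs to $\cE$.
\item If $\nu\ge\alpha n$ and $n$ is large, $\cE$ occupies at most a fraction $e^{-cn^2}$ of the ball $\|Y-Y_0\|\le\sigma$, where $c=c(\alpha,\sigma)>0$.
\item If $\nu\ge\alpha n$ and $Z$ has independent $N(0,1/n)$ entries, the probability that $Y_0+\sigma Z\in\cE$ tends to zero faster than any exponential in $n$.
\end{enumerate}
The last two statements are instances of Theorem \ref{theo:main}, which holds for a wide class of distributions. In particular, a large random $n\times n\times 2$ tensor has, with overwhelming probability, no best approximation of any rank between $\alpha n$ and $n$. This stays true when the data are an exact rank-$r$ signal plus noise of small fixed relative size in the spectral norm. Evert and De Lathauwer \cite{ED} have given computable neighborhoods of a low-rank tensor in which best approximations exist. For two slices and rank proportional to $n$, our result shows that the spectral-norm radius of any such neighborhood, relative to the norm of the signal, must tend to zero with $n$.

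The proof has three parts. In Section \ref{sec:generic} we show that a solution of \eqref{best-app} is generically a locally optimal, and almost globally optimal, approximation of multilinear rank $(r,r,2)$ whose core has at least $\nu$ real eigenvalues. Links of this kind between the two problems appear in \cite{Stegeman2013,SF}. In Section \ref{sec:real} we prove that a linear number of real eigenvalues is exponentially unlikely under \emph{any} density whose logarithm is suitably Lipschitz in the spectral norm. In Section \ref{sec:main} we show that the unknown law of the core is dominated by such a density.

For Gaussian matrices, bounds like that of Section \ref{sec:real} follow from explicit eigenvalue densities \cite{Edelman,GPTW,BF}, which we do not have. We use instead the Jacobian of the real Schur decomposition \cite{Edelman}, an entropy inequality from optimal transport \cite{OV,CGH}, and the solution of the Kadison--Singer problem \cite{MSS} in the form given in \cite{KLS}. To our knowledge, non-existence had not previously been shown to be typical for pencils when $r$ is a fixed fraction of $n$ smaller than one.

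\section{Best approximations of a generic pencil}
\label{sec:generic}

\subsection{Cores and their real eigenvalues}

For $X\in\cP_{n,n}$, put $r_1=\rank\begin{pmatrix}X_1&X_2\end{pmatrix}$ and $r_2=\rank\begin{pmatrix}X_1^\T&X_2^\T\end{pmatrix}$. Let $\cT_{a,b}$ be the closed set where $r_1\le a$ and $r_2\le b$, and let $\cT\triangleq\cT_{r,r}$. The elements of $\cT$ are the pencils $ACB^\T$ with $A,B\in\R^{n\times r}$ and $C\in\cP_{r,r}$. Those of $\cB$ are obtained by taking $C=C^{(1)}\oplus\dots\oplus C^{(R)}$. If $r_1=r_2=r$, then $X$ is a smooth point of $\cT$, the matrices $A$ and $B$ have rank $r$, and the \emph{core} $C$ is unique up to equivalence.

\begin{defn}
A pencil $C\in\cP_{r,r}$ is \emph{simple} if $C_1$ and $C_2$ are invertible and $C_1C_2^{-1}$ has $r$ distinct eigenvalues, which we call the eigenvalues of $C$. We denote by $\cT^\circ$ the set of $X$ with $r_1=r_2=r$ and a simple core.
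\end{defn}

The set $\cT^\circ$ is open and dense in $\cT$, and $\cT\setminus\cT^\circ$ has smaller dimension than $\cT$.

\begin{lem}
\label{lem:core}
\begin{enumerate}[(i)]
\item A pencil of $\cT^\circ$ belongs to $\cB$ if and only if its core has at least $\nu$ real eigenvalues. Hence $\cB\cap\cT^\circ$ is open in $\cT$.
\item The closure of $\cB$ contains $\cT_{r-1,r}$ and $\cT_{r,r-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Each block $C^{(k)}$ of odd size has a real eigenvalue. Conversely, a simple core is equivalent to a direct sum of $1\times1$ and $2\times2$ blocks. Assign one $1\times1$ block to each odd $L_k$. Since $\nu\equiv r\pmod 2$, the remaining $1\times 1$ blocks can be paired, and what is left of each $L_k$ can be filled with $2\times2$ blocks.

(ii) A generic $(r-1)\times r$ pencil is equivalent to a single singular Kronecker block. Appending a suitable row turns this block into a companion pencil with $r$ distinct real eigenvalues. The result is equivalent to a diagonal pencil, and remains so when the new row is multiplied by any $\epsilon\ne0$. Now let $\epsilon\to0$. The second inclusion follows by transposition.
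\end{proof}

\begin{lem}
\label{lem:generic}
Let $\mathcal X$ be $\cT$ or $\cB$. For almost every $Y$, every best approximation of $Y$ in $\mathcal X$ belongs to $\cT^\circ$.
\end{lem}

\begin{proof}
For $X\in\mathcal X$, let $\mathcal D_X$ be the span of the velocities at $X$ of the smooth curves in $\overline{\mathcal X}$ passing through $X$. If $X$ is a best approximation of $Y$, then $Y-X\perp\mathcal D_X$. Partition $\mathcal X\setminus\cT^\circ$ into finitely many semialgebraic manifolds $\mathcal Z$ on which $r_1$, $r_2$ and the normal rank $\max_\lambda\rank X(\lambda)$ are constant. It suffices to show that $\mathcal D_X$ is strictly larger than $T_X\mathcal Z$ for all $X\in\mathcal Z$. Indeed, the semialgebraic set of pairs $(X,Y)$ with $X\in\mathcal Z$ a best approximation of $Y$ then has dimension less than $2n^2$. Recall that a vector tangent at $M$ to a manifold of matrices of constant rank maps $\ker M$ into the range of $M$.

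Suppose first that $r_1<r$; the case $r_2<r$ is symmetric. Let $\mathcal W\subset\cP_{1,n}$ be the span of the rows of $X$, and take $z\in\R^n$ outside the range of $\begin{pmatrix}X_1&X_2\end{pmatrix}$. For $e\in\cP_{1,n}\setminus\mathcal W$, the direction $ze$ is not tangent to $\mathcal Z$. We look for such a direction in $\mathcal D_X$. If $X\in\cT_{a,b}$ with $a<2b$, we can choose $e\notin\mathcal W$ so that the line $X+\R ze$ lies in $\cT_{a+1,b}$. This settles the case $\mathcal X=\cT$, which includes $r=1$. By Lemma \ref{lem:core}(ii), it also settles $\mathcal X=\cB$ unless $(r_1,r_2)=(r-1,r)$.

In that remaining situation, write $X=ACB^\T$ with $C$ block diagonal. Then $\rank B=r$. If a row $e$ of $CB^\T$ is not in $\mathcal W$, add multiples of $z$ to the corresponding column of $A$. Otherwise these $r$ rows span $\mathcal W$ and are dependent, so $u^\T C^{(k)}=0$ for some $k$ and some unit vector $u$. Replacing $A_k$ by $A_k+(z-A_ku)u^\T$ does not change $X$ and makes $A_ku=z$. Now add to $C^{(k)}$ multiples of $ue_0$, with $e_0$ outside the span of the rows of $C^{(k)}$. This gives the direction $ze_0B_k^\T$, and $e_0B_k^\T\notin\mathcal W$.

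Suppose next that $r_1=r_2=r$. For $\mathcal X=\cT$ we have $\mathcal D_X=T_X\cT$, which is larger than $T_X\mathcal Z$. So let $\mathcal X=\cB$. If some $C^{(k)}$ is a singular pencil, choose $\lambda$ at which $X(\lambda)$ attains the normal rank. The rank at this $\lambda$ is locally constant on $\mathcal Z$. A variation of $C^{(k)}$ which does not map $\ker C^{(k)}(\lambda)$ into the range of $C^{(k)}(\lambda)$ is therefore not tangent to $\mathcal Z$.

Finally, if all $C^{(k)}$ are regular, we claim that $\mathcal D_X=T_X\cT$. This claim is invariant under tensor equivalence, so we may assume $C=M+\lambda I$ with $M=M_1\oplus\dots\oplus M_R$. Variations of $A$ and $B$ lie in $\mathcal D_X$, and it remains to obtain all variations of $M$. Those known to lie in $\mathcal D_X$ are the commutators with $M$ and the matrices $GDG^{-1}$, where $D$ is block diagonal and $G$ commutes with $M$. Let $\Gamma$ annihilate all of them under the trace pairing. Then $\Gamma$ commutes with $M$, and the diagonal blocks of $G^{-1}\Gamma G$ vanish. Differentiating at $G=I$ gives
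\[
 \Gamma_{kl}F=0\quad\text{and}\quad F\,\Gamma_{kl}=0\qquad\text{whenever } k\ne l \text{ and } M_lF=FM_k .
\]
These identities extend to complex $F$. Put $M_k$ and $M_l$ in Jordan form. A nonzero component of $\Gamma_{kl}$ intertwines two Jordan blocks with the same eigenvalue. Between them there is an intertwiner $F$ in the opposite direction which is injective or surjective, contradicting one of the identities. Hence $\Gamma=0$.
\end{proof}

\subsection{Reduction to a problem on Grassmannians}

Let $\cG$ be the manifold of pairs $\theta=(P,Q)$ of orthogonal projections of rank $r$ in $\R^n$, and define
\[
 f_Y(\theta)\triangleq\|PYQ\|_F^2=\|Y\|_F^2-\|Y-PYQ\|_F^2 .
\]
Approximating $Y$ in $\cT$ amounts to maximizing $f_Y$. The \emph{core at $\theta$} is the $r\times r$ pencil representing $PYQ$ in orthonormal bases of the ranges of $P$ and $Q$.

\begin{prop}
\label{prop:reduction}
For almost every $Y\in\cE$, the function $f_Y$ has a local maximizer $\theta$ with $f_Y(\theta)\ge\max f_Y-2\|Y\|^2$, at which the core is simple and has at least $\nu$ real eigenvalues.
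\end{prop}

\begin{proof}
Let $X$ solve \eqref{best-app}. By Lemmas \ref{lem:generic} and \ref{lem:core}(i), $X$ has such a core and is a local minimizer of the distance to $Y$ on $\cT$. Hence $X=PYQ$ for a local maximizer $\theta=(P,Q)$ of $f_Y$. Deleting one row from the core at a global maximizer lowers its squared Frobenius norm by at most $2\|Y\|^2$. The result is an orthogonal projection of $Y$ lying in $\cT_{r-1,r}$. By Lemma \ref{lem:core}(ii), it is no closer to $Y$ than $X$ is.
\end{proof}

\section{Real eigenvalues are rare under every tame density}
\label{sec:real}

\begin{defn}
A positive probability density $p$ on a space of $m\times m$ matrices or pencils is \emph{$K$-tame} if $|\log p(Y)-\log p(Y')|\le Km^2\|Y-Y'\|$ for all $Y,Y'$.
\end{defn}

Throughout this section, $\alpha\in(0,1]$ is fixed, $r$ is large, and $B$ is an invertible $r\times r$ matrix with $\|B\|\le1$. We shall bound the measure of
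\[
 \cR\triangleq\{A\in\R^{r\times r}\mid \|A\|\le1,\ AB^{-1}\text{ has distinct eigenvalues, at least $\alpha r$ of them in }[-1,1]\}
\]
under a tame density. A perturbation of norm $y$ can push pairs of eigenvalues off the real axis, and this expands volume by a factor $e^{c_1yr^2}$. But it may also lower the density by a factor $e^{-Kyr^2}$, so by itself it proves nothing unless $K$ is small. To handle every $K$, we accumulate the gains of such perturbations over many scales.

We use the normalized inner product $\langle A,A'\rangle=r^{-1}\trace A^\T A'$, whose norm satisfies $|A|\le\|A\|$. For a random matrix $X$ with density $f$, we write $h(X)=-r^{-2}\,\E\log f(X)$. Conditional entropies are normalized in the same way.

\subsection{Moving eigenvalues off the real axis}

Put $k=\lceil\alpha r/4\rceil$ and $\varrho=5/(\alpha r)$. For $A\in\cR$, group the eigenvalues of $AB^{-1}$ lying in $[-1,1]$ into disjoint consecutive pairs. Fewer than $\alpha r/5$ pairs have a gap larger than $2\varrho$, so we can select $k$ pairs with gaps at most $2\varrho$. All such finite choices are made by a fixed rule, hence measurably.

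For each flag of subspaces of $\R^r$ of dimensions $2,4,\dots,2k$, fix measurably an adapted orthogonal matrix $O$. The selected pairs determine an invariant flag, so
\[
 AB^{-1}=OTO^\T ,
\]
with $T$ block upper triangular. Its diagonal blocks $T_1,\dots,T_k$ are $2\times2$ and carry the selected pairs, and its last diagonal block has size $r-2k$. Write
\[
 T_j=x_jI+\tau_jJ+\Sigma_j,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
with $\Sigma_j$ symmetric and traceless, and put $\sigma_j=\|\Sigma_j\|$. The eigenvalues of $T_j$ are $x_j\pm(\sigma_j^2-\tau_j^2)^{1/2}$, so $0\le\sigma_j^2-\tau_j^2\le\varrho^2$. We say that $A$ is \emph{$(y,\eta)$-good} if at most $k/2$ of the $\sigma_j$ lie in the interval $(\eta y,\,y/\eta)$.

We shall use the following result of Kyng, Luh and Song \cite[Corollary 1.6]{KLS}. For any finite family of vectors $v_j$ there are signs $\varepsilon_j=\pm1$ such that
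\begin{equation}
\label{KLS}
 \Big\|\sum_j\varepsilon_jv_jv_j^\T\Big\|\le4\,\Big\|\sum_j(v_jv_j^\T)^2\Big\|^{1/2}.
\end{equation}

\begin{lem}
\label{lem:move}
There is $c_1=c_1(\alpha)\in(0,1]$ with the following property. Fix $\delta,\eta,y\in(0,1/4]$, let $r$ be large, and let $P,P'$ be orthogonal projections of rank at most $\delta r$. One can attach to each $A\in\cR$ a random matrix $U=U(A)$ such that
\begin{equation}
\label{U-bounds}
 \|U\|\le2,\qquad\|\E\, U\|\le3\eta,\qquad\|PUP'\|\le320\sqrt{\delta/\alpha}+3\eta ,
\end{equation}
and such that every random $X\in\cR$ with a bounded density satisfies
\begin{equation}
\label{U-gain}
 h(X+yU(X))\ge h(X)+c_1y\,\PP\big(X\text{ is $(y,\eta)$-good}\big)-o(1).
\end{equation}
The term $o(1)$ tends to zero as $r\to\infty$, uniformly in $B$, $P$, $P'$ and the law of $X$.
\end{lem}

\begin{proof}
If $A$ is not good, set $U=0$. Otherwise we proceed as follows.

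\emph{1. Construction.} Factor $O^\T B=SO'^\T$, with $S$ upper triangular with positive diagonal and $O'$ orthogonal. Let $S_j$ be the $j$th diagonal $2\times2$ block of $S$, so $\|S_j\|\le1$. Let $E_j$ and $F_j$ be the $j$th pairs of columns of $O$ and $O'$. Call $j$ \emph{eligible} if
\[
 \sigma_j\notin(\eta y,\,y/\eta)\qquad\text{and}\qquad\|PE_j\|_F^2+\|P'F_j\|_F^2\le32\delta/\alpha .
\]
The second condition fails for at most $\alpha r/16\le k/4$ indices, so at least $k/4$ are eligible. Cover $[-1,1]$ by at most $9/y$ consecutive intervals of length $y/4$. Let $n_m$ be the number of eligible $j$ with $x_j$ in the $m$th interval. We \emph{move} $\lfloor\vartheta n_m\rfloor$ of these indices, where $\vartheta\le1/2$ is an absolute constant chosen below. For a moved $j$, set $\chi_j=1$ if $\sigma_j\le\eta y$ and $\chi_j=0$ if $\sigma_j\ge y/\eta$.

Let $\phi$ be uniform on $[0,2\pi]$ and the $\omega_j$ uniform on the complex disc of radius $\varrho$, all independent. With signs $\varepsilon_j$ chosen in Step 2, put
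\[
 \zeta_j=\varepsilon_jye^{i\phi}+\omega_j,\qquad x_j'=x_j+\re\zeta_j,\qquad\tau_j'=\pm\big(\sigma_j^2+(\im\zeta_j)^2\big)^{1/2}.
\]
Here $\tau'_j$ has the sign of $\im\zeta_j$ if $\chi_j=1$, and that of $\tau_j$ if $\chi_j=0$. The matrix $T_j'=x_j'I+\tau_j'J+\Sigma_j$ has eigenvalues $x_j+\zeta_j$ and $x_j+\bar\zeta_j$. Define
\[
 A'=A+yU\triangleq A+\sum_{j\text{ moved}}E_j(T_j'-T_j)S_jF_j^\T .
\]
Then $A'B^{-1}=OT'O^\T$ with $T'$ block upper triangular. Its moved diagonal blocks are the $T'_j$, and its other diagonal blocks are those of $T$. Its off-diagonal blocks are those of $T$, translated by an amount depending only on $O$ and the $T_j'-T_j$.

\emph{2. Proof of \eqref{U-bounds}.} If $\chi_j=1$, then $|\tau_j'-\tau_j-\im\zeta_j|\le2\eta y$. If $\chi_j=0$, then $|\tau_j'-\tau_j|\le2\eta y+\varrho$. For large $r$ it follows that $\|U-U_1\cos\phi-U_2\sin\phi\|\le3\eta$, where
\[
 U_1=\sum_{j\text{ moved}}\varepsilon_jE_jS_jF_j^\T,\qquad U_2=\sum_{j\text{ moved}}\varepsilon_j\chi_jE_jJS_jF_j^\T .
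\]
Since $\|U_1\cos\phi+U_2\sin\phi\|\le1$, the first two bounds hold. Let $v_j\in\R^{6r}$ be obtained by stacking the columns of $PE_j$, $P'F_jS_j^\T$ and $\chi_jP'F_j(JS_j)^\T$. Then $\|v_j\|^2\le64\delta/\alpha$ and $\|\sum_jv_jv_j^\T\|\le6$. By \eqref{KLS}, we can choose the signs so that $\|\sum_j\varepsilon_jv_jv_j^\T\|\le80\sqrt{\delta/\alpha}$. Each of $PU_1P'$ and $PU_2P'$ is a sum of two $r\times r$ blocks of this matrix, which gives the third bound.

\emph{3. The Jacobian increases.} Let $\Delta(T)$ be the product of $|z-z'|$ over all pairs of eigenvalues belonging to different diagonal blocks of $T$. We claim that
\begin{equation}
\label{vandermonde}
 \E\log\big(\Delta(T')/\Delta(T)\big)\ge c_1yr^2-O(r),
\end{equation}
where the implied constant depends on $\alpha$ and $y$.

Consider a moved $j$ and an eigenvalue $z$ of an unmoved block. The two old factors are at most $|x_j-z|+\varrho$. By subharmonicity in $\omega_j$ and Jensen's formula in $\phi$, each new factor has expected logarithm at least $\log\max\{y,|x_j-z|\}$. The change is thus always at least $-\varrho/y$. It is at least $\log2$ if $z$ belongs to an unmoved eligible block from the same interval as $j$.

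Now consider two moved indices $i,j$, and put $x=x_i-x_j$. The four old factors are at most $|x|+2\varrho$. After averaging over $\omega_i$ and $\omega_j$, the logarithm of each new factor is at least $\log\max\{|x+v|,\varrho/2\}$, where
\[
 v\in\{0,\ \pm2ye^{i\phi},\ \pm2iy\sin\phi,\ \pm2y\cos\phi\}.
\]
If $|x|\ge4y$, the symmetry of the law of $v$ gives $\E\log|x+v|\ge\log|x|-3y^2/x^2$. If $|x|<4y$, the loss is at most $\log5$. This is clear for $v=0$. In the other cases $\E\log|x+v|\ge\log y$, because $v$ has the equilibrium distribution of a circle or segment of capacity at least $y$. So each factor loses at most $\varrho/y$ plus an absolute constant times $\min\{1,y^2/x^2\}$. The sum of these minima over moved pairs is at most an absolute constant times
\[
 \sum_{m,m'}\frac{\vartheta^2n_mn_{m'}}{1+(m-m')^2}\le4\vartheta^2\sum_mn_m^2 .
\]
Altogether, the left side of \eqref{vandermonde} is at least $(\vartheta-\kappa\vartheta^2)\sum_mn_m^2-O(r)$, for an absolute constant $\kappa\ge1$. Take $\vartheta=1/(2\kappa)$. Since $\sum_mn_m^2\ge(\alpha r/16)^2\,y/9$, the claim follows.

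\emph{4. Proof of \eqref{U-gain}.} Define
\[
 w=\frac{\Delta(T')}{\Delta(T)}\prod_{j\text{ moved}}|\im\zeta_j| ,
\]
so that $w=1$ when $A$ is not good. We show that every measurable $q\ge0$ satisfies
\begin{equation}
\label{kernel}
 \int_{\cR}\E\,[\,q(A')\,w\,]\,dA\le e^{O(r\log r)}\int q(A)\,dA .
\end{equation}
With the invariant measure on flags, the map $(O,T)\mapsto OTO^\T B$ has Jacobian proportional to $\Delta(T)$. Indeed, the block lower triangular part of its derivative is a triangular system of Sylvester operators; compare \cite{Edelman}. A matrix with distinct eigenvalues has at most $r!$ invariant flags.

There are at most $5^k$ patterns of moved indices, signs $\varepsilon_j$ and types $\chi_j$. We bound the left side of \eqref{kernel} by a sum over patterns. For each pattern, we enlarge the domain to all $(O,T)$ whose moved blocks lie in $\mathcal K=\{|x|\le1,\ 0\le\sigma^2-\tau^2\le1\}$. Fix $O$ and $\phi$, and integrate first over the off-diagonal blocks, which absorbs their translation. For a moved block, the map $\zeta\mapsto(x',\tau')$ is at most two-to-one, with Jacobian $|\im\zeta|/|\tau'|\ge|\im\zeta|/(1+\sigma)$. For fixed $\Sigma$, the pairs $(x,\tau)$ allowed by $\mathcal K$ have area at most $8/(1+\sigma)$. Hence, for every $\psi\ge0$,
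\[
 \int_{\mathcal K}\E_{\omega_j}\big[\psi(T_j')\,|\im\zeta_j|\big]\,dT_j\le\frac{16}{\pi\varrho^2}\int\psi(T'_j)\,dT_j'\le r^2\int\psi(T'_j)\,dT'_j .
\]
Applying this to each moved block gives \eqref{kernel}, with constant $5^kr^{2k}r!$.

Since $w>0$ almost surely, \eqref{kernel} shows that $X'=X+yU(X)$ has a density $q$. If $f$ is the density of $X$, Jensen's inequality gives $\E\log\big(q(X')w/f(X)\big)\le O(r\log r)$. That is,
\[
 h(X')\ge h(X)+r^{-2}\,\E\log w-o(1).
\]
Finally, $\E\log|\im\zeta_j|\ge\log(y/2)$ by the capacity bound, so \eqref{vandermonde} yields \eqref{U-gain}.
\end{proof}

\subsection{Accumulating the gain over many scales}

Let $Z$ be an $r\times r$ matrix with independent $N(0,1/r)$ entries. Its density is proportional to $e^{-r^2|Z|^2/2}$, and $\E|Z|^2=1$, $\E\|Z\|\le2$. For a bounded random matrix $X$ independent of $Z$ and for $b,t>0$, define
\begin{equation}
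\label{Phi}
 M=X+\sqrt t\,Z,\qquad\xi=\frac{\E[Z\mid M]}{\sqrt t},\qquad\Phi(t)=\E\max_{\|G\|\le1}\big(\langle\xi,G\rangle-b|G|^2\big).
\end{equation}
The next lemma converts an entropy gain into a lower bound on $\Phi$. It is a form of a known inequality between entropy, transport cost and information \cite{OV,CGH}. A proof is included in Appendix \ref{sec:transport}.

\begin{lem}
\label{lem:HWI}
Let $V$ be a random matrix with $\|V\|\le1$ such that $Z$ is independent of $(X,V)$. Then, for every $s>0$,
\[
 \Phi(t)\ge\frac{h(M+sV)-h(M)}{s}-b\,\E|V|^2 .
\]
\end{lem}

\begin{theo}
\label{theo:real}
For all $\alpha\in(0,1]$ and $K>0$ there are $c>0$ and $r_0$ such that $\int_{\cR}\rho\le e^{-cr^2}$ for all $r\ge r_0$, all invertible $B$ with $\|B\|\le1$, and all $K$-tame densities $\rho$ on $\R^{r\times r}$.
\end{theo}

\begin{proof}
Otherwise there is a sequence of counterexamples with $r\to\infty$ and $r^{-2}\log\int_{\cR}\rho\to0$. Let $X$ have the density $\rho$ conditioned on $\cR$. All parameters below are independent of $r$, and $o(1)$ refers to this sequence.

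\emph{1. Two entropy inequalities.} For any $X'$ coupled with $X$, Gibbs' inequality gives $h(X')\le-r^{-2}\,\E\log\rho(X')$. By tameness,
\begin{equation}
\label{upper}
 h(X')\le h(X)+K\,\E\|X'-X\|+o(1).
\end{equation}
Next let $X'=X+W$, where $W$ is bounded and $(X',M)$ has finite entropy. The chain rule gives
\[
 h(X')-h(X)=h(X'\mid M)-h(X\mid M)+h(M\mid X)-h(M\mid X').
\]
Here $h(M\mid X)=h(\sqrt tZ)$. By Gibbs' inequality for the Gaussian density,
\[
 h(M\mid X')\le h(\sqrt tZ-W)\le h(\sqrt tZ)+\frac{\E|\sqrt tZ-W|^2-t}{2t}.
\]
Therefore
\begin{equation}
\label{lower}
 h(X')-h(X)\ge h(X'\mid M)-h(X\mid M)+\frac{\E\langle Z,W\rangle}{\sqrt t}-\frac{\E|W|^2}{2t}.
\end{equation}

\emph{2. $\Phi$ is bounded.} Let $G=G(M)$ be the maximizer in \eqref{Phi}. For $W=tG$ we have $h(X'\mid M)=h(X\mid M)$. So \eqref{upper} and \eqref{lower} give $\E\langle\xi,G\rangle\le K+1/2+o(1)$. With $K_1=K+1$, for each fixed $t$ and all large $r$,
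\begin{equation}
\label{bounded}
 0\le\Phi(t)\le K_1,\qquad b\,\E|G|^2\le\E\langle\xi,G\rangle\le K_1 .
\end{equation}

\emph{3. $\Phi$ increases at a finer scale.} Take small $\delta,\eta,s>0$ and $\epsilon\le1/8$. Put $y=\epsilon s$ and $b=8K_1/\delta$. By \eqref{bounded}, the event $|G|^2\le\delta/4$ has probability at least $1/2$. On this event, let $P$ and $P'$ project onto the left and right singular spaces of $G$ for singular values larger than $1/2$. Their ranks are at most $\delta r$, and we let $U=U(X)$ be given by Lemma \ref{lem:move}. Off this event, put $U=0$. Let $\pi$ be the probability that $|G|^2\le\delta/4$ and $X$ is $(y,\eta)$-good.

Splitting into blocks according to $P$ and $P'$, we obtain
\[
 \|G+\epsilon U\|\le\left\|\begin{pmatrix}1+\epsilon\|PUP'\|&2\epsilon\\2\epsilon&3/4\end{pmatrix}\right\|\le1+\ell,\qquad\ell\triangleq\epsilon\big(320\sqrt{\delta/\alpha}+3\eta\big)+16\epsilon^2 .
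\]
The parameters will satisfy $\ell\le1$. Take $W=s(G+\epsilon U)$. Given $M$, the matrices $G,P,P'$ are constant and $X$ has a bounded density on $\cR$. So \eqref{U-gain} yields $h(X'\mid M)\ge h(X\mid M)+c_1y\pi-o(1)$. By \eqref{U-bounds}, $|\E\langle Z,U\rangle|\le3\eta$. Thus \eqref{lower} becomes
\begin{equation}
\label{finite-gain}
 \frac{h(X')-h(X)}{s}\ge\E\langle\xi,G\rangle+c_1\epsilon\pi-\frac{3\eta}{\sqrt t}-\frac{2s}{t}-o(1).
\end{equation}

Let $Z'$ be a fresh copy of $Z$ and $t'>0$. Adding independent noise does not decrease entropy, so $h(X'+\sqrt{t'}Z')\ge h(X')$. By \eqref{upper}, $h(X+\sqrt{t'}Z')\le h(X)+2K\sqrt{t'}+o(1)$. Apply Lemma \ref{lem:HWI} at $t'$, with step $s(1+\ell)$ and $V=(G+\epsilon U)/(1+\ell)$. Since $\E|V|^2\le\E|G|^2+6\epsilon\eta+4\epsilon^2$, we get from \eqref{bounded} and \eqref{finite-gain} that
\begin{equation}
\label{increment}
 \Phi(t')\ge\Phi(t)+\tfrac12c_1\epsilon\pi-\mathrm{err}-o(1),
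\end{equation}
where
\[
 \mathrm{err}=K_1\ell+4b\epsilon^2+6b\epsilon\eta+\frac{3\eta}{\sqrt t}+\frac{2s}{t}+\frac{2K\sqrt{t'}}{s}.
\]

\emph{4. Iteration.} Choose first $\delta$, which fixes $b$, and then $\epsilon$, so that
\[
 K_1\big(320\,\epsilon\sqrt{\delta/\alpha}+16\epsilon^2\big)+4b\epsilon^2\le c_1\epsilon/16 .
\]
Given any $t$, we can then choose $\eta$, $s$ and $t'$, in this order, so that $\mathrm{err}\le c_1\epsilon/8$. Start from $t=1$ and repeat this $N$ times, each time replacing $t$ by $t'$. Since $s$ can be taken arbitrarily small after $\eta$ is chosen, we can make the $N$ intervals $(\eta y,\,y/\eta)$ disjoint. Then each $A\in\cR$ fails to be good in at most one step, so the $N$ probabilities $\pi$ add up to at least $N/2-1$. Summing \eqref{increment} and using \eqref{bounded} gives
\[
 K_1\ge c_1\epsilon\,(N/8-1/2)-o(1),
\]
which is false for a large fixed $N$.
\end{proof}

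Let $\mathcal S_\alpha$ be the set of simple pencils $C\in\cP_{r,r}$ with $\|C\|\le1$ and at least $\alpha r$ real eigenvalues.

\begin{corol}
\label{cor:real}
There is $c=c(\alpha,K)>0$ such that, for $r\ge r_0(\alpha,K)$, every $K$-tame density on $\cP_{r,r}$ gives $\mathcal S_\alpha$ measure at most $e^{-cr^2}$.
\end{corol}

\begin{proof}
For $C\in\mathcal S_\alpha$, one of $C_1C_2^{-1}$ and $C_2C_1^{-1}$ has at least $\alpha r/2$ eigenvalues in $[-1,1]$. The conditional density of either matrix $C_i$ given the other is $K$-tame, so Theorem \ref{theo:real} applies.
\end{proof}

\section{Many odd blocks make non-existence typical}
\label{sec:main}

In this section $Y\in\cP_{n,n}$ has a $K$-tame density $p$, and $r\ge\alpha n$. Put $d=r(n-r)$. Distances on $\cG$ are Euclidean norms of vectors of principal angles. For the purpose of measuring volumes only, all lengths are multiplied by $\sqrt n$.

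We record some volume bounds. A Euclidean ball of radius $u$ has volume at most $e^{\pi u^2}$ in any dimension. So the part of any subspace of $\cP_{n,n}$ where the spectral norm is bounded has volume $e^{O(n^2)}$. Also $\vol\cG\le e^{O(d)}$, because $\cG$ has nonnegative curvature and rescaled diameter $O(\sqrt d)$. For $a,a'\le n$, the spectral-norm ball of radius $\gamma$ in $\R^{a\times a'}$ has volume at least $(\gamma/4)^{aa'}$, since it carries half the mass of a Gaussian matrix with entries of variance $\gamma^2/(16n)$. By tameness, it follows that $p\le e^{O(n^2)}$.

\subsection{Counting critical points}

For each $\theta\in\cG$, choose measurably orthogonal matrices $U_\theta,V_\theta$ whose first $r$ columns span the two subspaces. Write
\[
 W=U_\theta^\T YV_\theta=\begin{pmatrix}C&D\\E&F\end{pmatrix}=C+N,
\]
where the core $C$ is padded with zeros in the last expression. In these bases $\theta$ becomes the pair $\theta_0$ of coordinate projections. A tangent vector at $\theta_0$ is a pair $\Omega=(\Omega_1,\Omega_2)$ of $(n-r)\times r$ matrices. Expanding along the corresponding geodesic, one finds that the gradient of $f_W/2$ at $\theta_0$ is
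\[
 \big(E_1C_1^\T+E_2C_2^\T,\ \ D_1^\T C_1+D_2^\T C_2\big),
\]
and that the Hessian of $-f_W/2$ is
\begin{equation}
\label{hessian}
 H_W[\Omega]=\|\Omega_1C\|_F^2+\|C\Omega_2^\T\|_F^2-\|\Omega_1^\T E+D\Omega_2\|_F^2-2\langle C,\Omega_1^\T F\Omega_2\rangle_F .
\end{equation}
Let $\cN_C$ be the linear space of those $N$ for which the gradient vanishes. Let $\mu(C)$ be the smallest of the $2r$ singular values of $\begin{pmatrix}C_1&C_2\end{pmatrix}$ and $\begin{pmatrix}C_1^\T&C_2^\T\end{pmatrix}$, and let $a(C)$ be their product raised to the power $n-r$.

For $\psi\ge0$, the Kac--Rice formula \cite{AW} takes the form
\begin{equation}
\label{KR}
 \E\sum_{\substack{\theta\text{ critical}\\ \mu(C)>0}}\psi(W)=\int_{\cG}\int_{\mu(C)>0}\int_{\cN_C}\psi(W)\,p(U_\theta WV_\theta^\T)\,\frac{|\det H_W|}{a(C)}\;dN\,dC\,d\theta .
\end{equation}
Indeed, where $\mu(C)>0$ the gradient is a surjective linear function of $(D,E)$, with normal Jacobian $a(C)$. The measure $\delta_0(\nabla f_Y(\theta)/2)\,dY\,d\theta$ is therefore well defined there. Integrate $\psi\,p\,|\det H_W|$ against it. Integrating first in $\theta$ gives the left side, and integrating first in $(D,E)$ gives the right side.

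\begin{lem}
\label{lem:crude}
If $\|W\|\le1$, $\mu(C)>0$ and $H_W\succeq0$, then
\[
 \det H_W/a(C)\le2^d\qquad\text{and}\qquad\min\{\|D\|,\|E\|\}\le\mu(C).
\]
\end{lem}

\begin{proof}
The two diagonal blocks of \eqref{hessian} are bounded by $\|\Omega_1C\|_F^2$ and $\|C\Omega_2^\T\|_F^2$. Fischer's inequality gives $\det H_W\le a(C)^2$, and $a(C)\le2^d$. For unit vectors $u,v$, the choice $\Omega=(vu^\T,0)$ gives $\|v^\T E\|_F\le\|u^\T C\|_F$. So $\|E\|$ is at most the least singular value of $\begin{pmatrix}C_1&C_2\end{pmatrix}$. The argument for $D$ is symmetric.
\end{proof}

Along a geodesic of $\cG$, the projections are conjugated by one-parameter groups of rotations. Differentiating $f_W=\sum_i\trace(PW_iQW_i^\T)$ along a geodesic with velocity $\Omega$ shows that, if $\|W\|,\|W'\|\le2$, then at every point of the geodesic
\begin{equation}
\label{derivatives}
 |(f_{W'}-f_W)''|=O\big(\|W'-W\|\,\|\Omega\|_F^2\big),\qquad|f_W'''|=O\big(\|\Omega\|\,\|\Omega\|_F^2\big).
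\end{equation}
The constants are absolute, since in each trace two factors are bounded in Frobenius norm and the others in spectral norm.

Put $\epsilon_n=n^{-1/4}$. A critical point $\theta$ of $f_Y$ is called \emph{stable} if $\|Y\|\le2$, $H_W\succeq\epsilon_nI$, and
\[
 f_Y(\theta)-f_Y(\theta')\ge\epsilon_n\dist(\theta,\theta')^2-2\qquad\text{for all }\theta'\in\cG .
\]

\begin{lem}
\label{lem:stable}
For every $Y$, the number of stable critical points is at most $\exp O(n^{7/4}\log n)$.
\end{lem}

\begin{proof}
Let $(P,Q)$ and $(P',Q')$ be distinct stable points. Adding their defining inequalities shows that their squared distance is at most $2/\epsilon_n$. Join them by a minimizing geodesic on $[0,1]$ with velocity $\Omega$. The first derivative of $f_Y$ vanishes at both ends, so the second derivative vanishes in between. At the start, the second derivative is at most $-2\epsilon_n\|\Omega\|_F^2$. By \eqref{derivatives}, the largest principal angle $\|\Omega\|$ is at least a constant times $\epsilon_n$. Thus, for an absolute $c>0$,
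\[
 \max\{\|P-P'\|,\|Q-Q'\|\}\ge c\,\epsilon_n,\qquad\|P-P'\|_F^2+\|Q-Q'\|_F^2\le4/\epsilon_n .
\]
Fix $(P',Q')$. By truncating singular values, $P-P'$ and $Q-Q'$ lie within spectral distance $c\epsilon_n/8$ of matrices of norm at most one and rank at most $m=O(\epsilon_n^{-3})$. Such matrices admit a $c\epsilon_n/8$-net of size $O(1/\epsilon_n)^{2nm}$, obtained from nets for their two $n\times m$ factors. Distinct stable points are assigned distinct pairs of net points.
\end{proof}

\subsection{The law of the core}

Fix $\mu_0>0$. For $N\in\cN_C$ and $W=C+N$, put $e_W(\theta)=f_W(\theta_0)-f_W(\theta)$. Let $\mathcal V_C$ be the set of $N\in\cN_C$ with $\|W\|\le1$, $H_W\succeq0$ and $e_W\ge-2$ on $\cG$. Define
\[
 w(C)=\int_{\cG}\int_{\mathcal V_C}p(U_\theta WV_\theta^\T)\,\frac{\det H_W}{a(C)}\;dN\,d\theta\qquad\text{if }\mu(C)\ge\mu_0,
\]
and $w(C)=0$ otherwise. By \eqref{KR}, $w$ bounds the expected density of well-conditioned cores at the maximizers of Proposition \ref{prop:reduction}, on the event $\|Y\|\le 1$. It vanishes for $\|C\|>1$, and $w\le e^{O(n^2)}$ by Lemma \ref{lem:crude}.

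\begin{prop}
\label{prop:dominate}
There is a $K'$-tame density $\rho$ on $\cP_{r,r}$ such that $w\le\exp\big(O(n^{7/4}\log n)\big)\,\rho$. The number $K'$ and the implied constant depend only on $\alpha$, $K$ and $\mu_0$.
\end{prop}

\begin{proof}
Define $w'(C')$ by the same integral as $w$, for all $C'$ with $\mu(C')>0$, but over those $N'\in\cN_{C'}$ for which $\theta_0$ is stable. By \eqref{KR} and Lemma \ref{lem:stable}, $\int w'\le\exp O(n^{7/4}\log n)$. We claim that, for a small constant $\epsilon_0$,
\begin{equation}
\label{compare}
 w(C)\le e^{O(\epsilon n^2)}\,w'(C')\qquad\text{whenever }\|C'-C\|\le\epsilon\text{ and }\epsilon_n\le\epsilon\le\epsilon_0 .
\end{equation}
The idea is to compensate a change of the core by slightly shrinking the residual.

Assume $w(C)>0$, so that $\mu(C)\ge\mu_0$. The projections onto the row spaces of $\begin{pmatrix}C_1&C_2\end{pmatrix}$ and $\begin{pmatrix}C_1'&C_2'\end{pmatrix}$ differ by $O(\epsilon)$. Hence an orthogonal matrix within $O(\epsilon)$ of the identity carries one space to the other. Apply it to the rows of $\begin{pmatrix}E_1&E_2\end{pmatrix}$, treat $D$ in the same way, and leave $F$ unchanged. This defines a linear Frobenius isometry $\iota:\cN_C\to\cN_{C'}$ with $\|\iota N-N\|=O(\epsilon\|N\|)$. For $N\in\mathcal V_C$ and small $\beta>0$, set
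\[
 W_\beta=C+(1-\beta)N,\qquad W'=C'+(1-\beta)\,\iota N .
\]

For $\theta=(P,Q)$ and real $u$ we have
\[
 e_{C+uN}(\theta)=\min_{X=PXQ}\big(\|C-X\|_F^2+2u\langle N,C-X\rangle_F\big),
\]
which is concave in $u$. So $e_{W_\beta}\ge(1-\beta)e_W+\beta e_C$. Moreover,
\[
 e_C(\theta)\ge\max\big\{\|(I-P)C\|_F^2,\ \|C(I-Q)\|_F^2\big\}\ge\frac{2\mu_0^2}{\pi^2}\dist(\theta,\theta_0)^2 .
\]
The point $\theta_0$ is critical for both $f_{W'}$ and $f_{W_\beta}$, and $\|W'-W_\beta\|=O(\epsilon)$. By \eqref{derivatives}, $|e_{W'}-e_{W_\beta}|=O(\epsilon\dist(\cdot,\theta_0)^2)$, with a constant independent of $\beta$. Take $\beta$ to be a large constant multiple of $\epsilon$, and $\epsilon_0$ so small that $\beta\le1/2$ and $\|W'\|\le2$. Then
\[
 e_{W'}\ge(1-\beta)\,e_W+\epsilon\dist(\cdot,\theta_0)^2,\qquad\text{and hence}\qquad H_{W'}\succeq(1-\beta)H_W+\epsilon I .
\]
In particular, $\theta_0$ is stable for $W'$.

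It remains to compare the integrands. The map $N\mapsto(1-\beta)\iota N$ has Jacobian at least $(1-\beta)^{2n^2}$. We have $\det H_{W'}\ge(1-\beta)^{2d}\det H_W$ and $a(C')\le(1+O(\epsilon))^{2d}a(C)$. By tameness, $p$ changes by a factor $e^{O(\epsilon n^2)}$. This proves \eqref{compare}.

We may assume $w\not\equiv0$. For a large constant $K''$, put
\[
 \tilde\rho(C')=\sup_C\,w(C)\,e^{-K''n^2\|C-C'\|}.
\]
Its logarithm is $K''n^2$-Lipschitz, and $\tilde\rho\ge w$. By \eqref{compare}, the supremum over $\|C-C'\|\le\epsilon_0$ is at most $e^{O(n^{7/4})}w'(C')$. The supremum over the other $C$ is at most
\[
 \exp\big(O(n^2)-K''n^2\max\{\epsilon_0,\|C'\|-1\}\big),
\]
whose integral is at most one if $K''$ is large. So $\rho=\tilde\rho/\int\tilde\rho$ has the required properties, with $K'=K''/\alpha^2$.
\end{proof}

\subsection{The main result}

Recall that $\nu$ is the number of odd entries of $\mathbf L$, and that $\cE$ is the set of pencils having a best approximation in $\cB$.

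\begin{theo}
\label{theo:main}
Let $L_1+\dots+L_R\le n$.
\begin{enumerate}[(i)]
\item If $\nu\le1$, almost every pencil of $\cP_{n,n}$ belongs to $\cE$.
\item For all $\alpha\in(0,1]$ and $K>0$ there are $c>0$ and $n_0$ such that, if $n\ge n_0$, $\nu\ge\alpha n$, and $Y\in\cP_{n,n}$ has a $K$-tame density, then
\[
 \PP\big(Y\in\cE\text{ and }\|Y\|\le1\big)\le e^{-cn^2}.
\]
\end{enumerate}
\end{theo}

\begin{proof}
(i) A best approximation in the closed set $\cT\supseteq\cB$ exists. By Lemma \ref{lem:generic}, it almost always has a simple core. The number of real eigenvalues of this core has the parity of $r$, hence of $\nu$, so it is at least $\nu$. By Lemma \ref{lem:core}(i), the approximation belongs to $\cB$.

(ii) We have $r\ge\nu\ge\alpha n\ge\alpha r$. By Proposition \ref{prop:reduction}, it suffices to bound the probability that $\|Y\|\le1$ and that $f_Y$ has a local maximizer with value at least $\max f_Y-2$ and core in $\mathcal S_\alpha$. Let $\gamma>0$ be a small constant.

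Suppose first that $r>(1-\gamma)n$, so $d\le\gamma n^2$. For fixed $\theta$, the marginal density $p_\theta$ of the core is $(K/\alpha^2)$-tame. The orthogonal complement of $\cN_C$ in the space of all $N$ is parametrized isometrically by two $(n-r)\times r$ matrices. Its elements of spectral norm at most $\gamma$ have volume at least $(\gamma/4)^{2d}$. Tameness therefore gives
\[
 \int_{\cN_C}p(U_\theta WV_\theta^\T)\,dN\le e^{K\gamma n^2}(4/\gamma)^{2d}\,p_\theta(C).
\]
By \eqref{KR}, Lemma \ref{lem:crude} and Corollary \ref{cor:real}, the probability is at most
\[
 \exp\big(O(\gamma\log(1/\gamma))\,n^2-c_0r^2\big),
\]
where $c_0>0$ and the implied constant do not depend on $\gamma$. Fix $\gamma$ so small that this is at most $e^{-c_0r^2/2}$.

Suppose now that $r\le(1-\gamma)n$, so $d\ge\alpha\gamma n^2$. If $\mu(C)<\mu_0$ at a local maximizer, Lemma \ref{lem:crude} shows that $D$ or $E$ has norm less than $\mu_0$. In $\cN_C$, each of them ranges over a space of dimension $d$. By \eqref{KR}, Lemma \ref{lem:crude} and the volume bounds, such maximizers contribute at most $e^{O(n^2)}\mu_0^{\,d}$, with a constant independent of $\mu_0$. Fix $\mu_0$ so that this is at most $e^{-n^2}$. The other maximizers contribute at most
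\[
 \int_{\mathcal S_\alpha}w\le\exp\big(O(n^{7/4}\log n)-c(\alpha,K')\,r^2\big),
\]
by Proposition \ref{prop:dominate} and Corollary \ref{cor:real}.
\end{proof}

Since $\cE$ is a cone, the unit ball in (ii) can be replaced by a ball of any fixed radius, with $c$ and $n_0$ depending on that radius. This gives the statements announced in the introduction.

\begin{corol}
\label{cor:main}
Fix $\alpha\in(0,1]$ and $\sigma>0$. Let $L_1+\dots+L_R\le n$, $\nu\ge\alpha n$ and $\|Y_0\|\le1$.
\begin{enumerate}[(i)]
\item For $n\ge n_0(\alpha,\sigma)$, the ball $\mathcal U=\{\|Y-Y_0\|\le\sigma\}$ satisfies $\vol(\cE\cap\mathcal U)\le e^{-cn^2}\vol\mathcal U$, where $c=c(\alpha,\sigma)>0$.
\item Let $Z\in\cP_{n,n}$ have independent $N(0,1/n)$ entries. For every $\kappa>0$ and all $n\ge n_0(\alpha,\sigma,\kappa)$, we have $\PP(Y_0+\sigma Z\in\cE)\le e^{-\kappa n}$.
\end{enumerate}
\end{corol}

\begin{proof}
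(i) With spectral-norm distance, the function $\exp(-4n^2\dist(Y,\mathcal U)/\sigma)$ has integral
\[
 \vol\mathcal U\int_0^\infty e^{-u}\Big(1+\frac{u}{4n^2}\Big)^{2n^2}du\le2\vol\mathcal U .
\]
So the uniform density on $\mathcal U$ is at most twice a $(4/\sigma)$-tame density, and Theorem \ref{theo:main} applies.

(ii) Put $Y=Y_0+\sigma Z$. Since $\PP(\|Z\|>2+v)\le2e^{-nv^2/2}$, there is a constant $\Lambda$ with $\PP(\|Y\|>\Lambda)\le e^{-2\kappa n}$. The density of $Y$ is proportional to $e^{-n^2u^2/2}$, where $u=\|Y-Y_0\|_F/(\sigma\sqrt n)$. On the ball $\|Y\|\le\Lambda$ we have $u\le u_0\triangleq\max\{2,\sqrt2(\Lambda+1)/\sigma\}$. Replacing $u^2/2$ by its tangent line for $u>u_0$ and normalizing gives a tame density, with constant $\sqrt2u_0/\sigma$. Under this density $u$ still concentrates at $\sqrt2$, so the normalizing constant changes by a factor $1+o(1)$. Theorem \ref{theo:main} then gives $\PP(Y\in\cE,\ \|Y\|\le\Lambda)\le2e^{-cn^2}$.
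\end{proof}

\begin{exmp}
Fix $L\ge1$ and $\alpha\in(0,1]$, and approximate a Gaussian $n\times n\times2$ tensor by $\lfloor\alpha n/L\rfloor$ blocks of multilinear rank at most $(L,L,2)$. If $L$ is even, a best approximation exists with probability one. If $L$ is odd, it exists with probability tending to zero. The case $L=1$ is ordinary low-rank approximation.
\end{exmp}

\section{Conclusion}

For large real pencils, non-existence of a best approximation is the typical situation once the model has a linear number of odd-sized blocks, with total size at most $n$. In particular, this holds for every rank between $\alpha n$ and $n$, and no choice of bounded signal prevents it at a fixed noise level. Grouping diverging terms into larger blocks has been proposed as a remedy \cite{Stegeman2012}. If the sizes are fixed in advance, Theorem \ref{theo:main} shows that pairing all the terms almost always succeeds, whereas leaving $\alpha n$ of them single almost never does.

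Our argument does not cover the range $2\le\nu=o(n)$, tensors with more than two slices, or the blocks of multilinear rank $(L,L,1)$ with $L\ge2$ considered in \cite{GC}. The constants $c$ and $n_0$ that it produces are far from sharp. It would be interesting to find the order of $\nu$ at which existence stops being likely.

\appendix
\section{Proof of Lemma \ref{lem:HWI}}
\label{sec:transport}

We follow the displacement convexity argument of \cite{McCann,OV,CGH}. Both $M$ and $M+sV$ have positive densities, finite second moments and finite entropies. Let $f$ be the density of $M$. Differentiating the Gaussian convolution shows that $\nabla\log f(M)=-r^2\xi$ for our inner product, and that $m\mapsto\log f(m)+r^2|m|^2/(2t)$ is convex.

Let $g$ be a smooth function on $\R^{r\times r}$ whose Hessian lies between two positive multiples of the identity. Put $g_s(v)=g(v/s)$. Take an optimal coupling $(M,M')$ of the laws of $M$ and $M+sV$ for the cost $g_s(m'-m)$. By Kantorovich duality \cite[Theorem 5.10]{Villani}, there is a semiconvex function $\varphi$ such that, almost surely, $m\mapsto\varphi(m)+g_s(M'-m)$ is minimal at $m=M$. Hence $M'=M+v(M)$, where $\nabla g_s(v)=\nabla\varphi$. By Alexandrov's theorem, almost everywhere
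\[
 Dv=(D^2g_s)^{-1}D^2\varphi\qquad\text{and}\qquad D^2\varphi+D^2g_s\succeq0 .
\]
So the eigenvalues of $Dv$ are real and at least $-1$.

For $0<u\le1$, the map $m\mapsto m+uv(m)$ is injective off a null set. For $u=1$ this follows by exchanging the two laws. For $u<1$, suppose $m_1+uv_1=m_2+uv_2$ with $v_1\ne v_2$. Exchanging the targets of $m_1$ and $m_2$ replaces the displacements by $uv_1+(1-u)v_2$ and $uv_2+(1-u)v_1$. This strictly lowers the cost, which contradicts the minimality property of $\varphi$.

The area formula \cite[Section 5.5]{AGS} now gives
\[
 r^2\big(h(M')-h(M)\big)=\E\log\det(I+Dv),\qquad\E\,\frac{f(M+uv)\det(I+uDv)}{f(M)}\le1 .
\]
By concavity of the logarithm, Jensen's inequality and the convexity property of $\log f$,
\[
 u\,\E\log\det(I+Dv)\le\E\log\det(I+uDv)\le\E\log\frac{f(M)}{f(M+uv)}\le r^2\Big(u\,\E\langle\xi,v\rangle+\frac{u^2\,\E|v|^2}{2t}\Big).
\]
Divide by $u$ and let $u\to0$. With $g^*$ the Legendre transform of $g$, optimality of the coupling yields
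\[
 \frac{h(M+sV)-h(M)}{s}\le\E\langle\xi,v/s\rangle\le\E\,g^*(\xi)+\E\,g(v/s)\le\E\,g^*(\xi)+\E\,g(V).
\]

Finally, let $g=g_j$ be a mollification, with uniform error at most $1/j$, of
\[
 v\mapsto b|v|^2+j\min_{\|G\|\le1}|v-G|^2 .
\]
Then $g_j(V)\le b|V|^2+1/j$ and $|g_j^*(\xi)|\le|\xi|^2/(4b)+1$. Moreover, $g_j^*(\xi)$ converges to $\max_{\|G\|\le1}(\langle\xi,G\rangle-b|G|^2)$. Dominated convergence completes the proof. \qed

\end{document}
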